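# Error Tolerance of the Interior Proximal Algorithm with Logarithmic Metric for Second-Order Cone Programming: A Sharp Threshold and the Role of Ruled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how inaccurately the subproblems of the interior proximal algorithm PAVM-Log of Alvarez, López and Ramírez may be solved. We consider solvable, strictly feasible second-order cone programs with a finite convex objective. Runs are assumed bounded, with regularization parameters in a compact subset of $(0,\infty)$ and steps uniformly inside the Dikin ellipsoid. Let $\delta_k\to0$ bound the residual at iteration $k$. We prove that every such run has an optimal limit point if and only if $\liminf_N(\ln N)^{-1}\sum_{k<N}\delta_k^2=0$. When $\sum\delta_k^3<\infty$, the same condition characterizes the optimality of all limit points. It is necessary already for a linear objective over two three-dimensional cones.

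For a fixed system of constraints without redundancy there is a dichotomy. If each constraint is polyhedral or strictly convex, residuals $o(1/\sqrt{\ln k})$ are harmless. Otherwise residuals $o(1/\sqrt k)$ are harmless, while residuals below any given positive multiple of $1/\sqrt k$ can, for a suitable objective, cause convergence to a nonoptimal point.

**Keywords:** Proximal method, second-order cone programming, variable metric, nonsummable errors, affine scaling.

## 1 Introduction

This paper concerns the problem

$$\text{(SOCP)}\qquad f_*=\min_{x\in\mathbb R^n}f(x);\quad \mathbf Bx=\mathbf d,\quad w^j(x)=A^jx+b^j\in\mathcal L_+^{m_j},\ j=1,\dots,J,$$

where $\mathcal L^m_+=\{(w_1,\bar w):\|\bar w\|\le w_1\}$ is the Lorentz cone and $f:\mathbb R^n\to\mathbb R$ is convex, possibly nonsmooth. We assume throughout that there are a strictly feasible point and an optimal solution, and that the stacked matrix $(A^1;\dots;A^J)$ has rank $n$.

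Alvarez, López and Ramírez [3] proposed the algorithm PAVM-Log for this problem. Its proximal term is the quadratic form of the Hessian of the logarithmic barrier at the current iterate. Each subproblem is solved up to a residual of norm at most $\delta_k$, with $\sum\delta_k<\infty$. They proved that limit points are optimal for a class of linear problems, and conjectured the same for convex $f$.

Summable errors are customary in proximal methods, both Euclidean [11] and of Bregman type [6]. In the Euclidean case much larger errors are acceptable if one only wants to approach the solution set; see, for instance, [17]. The logarithmic metric is more delicate, since it becomes singular at the boundary and can hold the iterates there. For linear $f$, PAVM-Log is an affine scaling method, and Muramatsu [9] showed that affine scaling with the usual step lengths can converge to a nonoptimal point of a semidefinite program. The closest positive result we know is due to Qian, Liao and Sun [10]. They obtain optimal limit points for affine scaling on smooth convex semidefinite programs, using an Armijo-type rule. Related methods for linear constraints are studied in [4, 15]. These works concern the choice of step length.

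We ask a different question, which to our knowledge has not been considered: *which error sequences does PAVM-Log tolerate, and how does the answer depend on the constraints?* We answer it for bounded runs with safeguarded parameters (Definition 3.1). Put $S_N=\sum_{k<N}\delta_k^2$.

- For $\delta_k\to0$, an optimal limit point is guaranteed on all problems exactly when $\liminf S_N/\ln N=0$. If $\sum\delta_k^3<\infty$, this is also the exact condition for all limit points to be optimal (Theorem 4.4).
- For a fixed irredundant system, errors of order $k^{-1/2}$ can be harmful exactly when some constraint is *ruled*, that is, curved but containing boundary segments, like a circular cone or cylinder. Without ruled constraints, $\delta_k^2\ln k\to0$ is enough (Corollary 5.5).

The failures have a common cause. A straight step tangent to a curved constraint loses slack at second order, as in [9]. Along a boundary segment the metric remains bounded, so small errors can keep the iterate oscillating, and the losses accumulate.

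Section 2 collects algebraic facts. Section 3 states the algorithm and the basic estimates. Section 4 treats arbitrary constraints and Section 5 a fixed system. Section 6 contains concluding remarks.

### Notation

We write $\mathcal B=\{x:\mathbf Bx=\mathbf d\}$ and $d=\dim\mathcal B$. The set of $x\in\mathcal B$ with every $w^j(x)$ in the open cone $\mathcal L^{m_j}_{++}$ is $\mathcal C$, so $\bar{\mathcal C}$ is the feasible set. The letters $c$ and $K$ denote positive constants that may change from line to line and do not depend on iteration indices.

## 2 Algebra preliminaries

The following facts can be found in [1]. A vector $w=(w_1,\bar w)$ has spectral values $\lambda_{\min}(w)=w_1-\|\bar w\|$ and $\lambda_{\max}(w)=w_1+\|\bar w\|$. Their product is $\det w$, and their sum is $2\langle e,w\rangle$, where $e=(1,0)$. The Jordan inverse is $w^{-1}=(w_1,-\bar w)/\det w$. The cone $\mathcal L^m_+$ is self-dual.

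For $w\in\mathcal L^m_{++}$, the quadratic representation $\mathcal Q_w$ is symmetric and positive definite. It has the eigenvalue $\lambda_{\max}(w)^2$, with eigenvector $(1,\bar w/\|\bar w\|)$ when $\bar w\ne0$. Its other eigenvalues are $\lambda_{\min}(w)^2$ and, if $m>2$, $\det w$. The matrices $\mathcal Q_w^{\pm1/2}$ preserve the cone, and

$$\mathcal Q_w^{\pm1/2}e=w^{\pm1},\qquad(\mathcal Q_w^{1/2}v)^{-1}=\mathcal Q_w^{-1/2}v^{-1},\qquad\det(\mathcal Q_w^{1/2}v)=\det w\,\det v .$$

Let $F_j=-\ln\det w^j$ and $F=\sum_jF_j$. We put

$$H(x)=\nabla^2F(x)=2\sum_j A^{j\top}\mathcal Q^{-1}_{w^j(x)}A^j,\qquad\|\Delta\|_x^2=\langle H(x)\Delta,\Delta\rangle .$$

For $u\in\bar{\mathcal C}$ and $x\in\mathcal C$ define

$$p_u^j(x)=2\langle w^j(u),w^j(x)^{-1}\rangle=2+\langle\nabla F_j(x),x-u\rangle,\qquad p_u=\sum_jp_u^j. \tag{2.1}$$

Let $\zeta_1,\dots,\zeta_{2J}\ge0$ be the spectral values of the vectors $\mathcal Q_{w^j(x)}^{-1/2}w^j(u)$. Then $p_u(x)=\sum\zeta_i$. For $u\in\mathcal C$, the Bregman distance of $F$ is

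$$D(u,x)=F(u)-F(x)+p_u(x)-2J=\sum_i(\zeta_i-\ln\zeta_i-1). \tag{2.2}$$

**Lemma 2.1.** *Let $x\in\mathcal C$, $u\in\bar{\mathcal C}$ and $\Delta\in\ker\mathbf B$, with $r=\|\Delta\|_x<1$. Then $x+\Delta\in\mathcal C$ and $|\langle\nabla F(x),\Delta\rangle|\le\sqrt{2J}\,r$. Moreover,*

$$0\le p^j_u(x+\Delta)-p^j_u(x)-\langle\nabla p_u^j(x),\Delta\rangle\le\frac{r^2}{1-r}\,p^j_u(x). \tag{2.3}$$

*If $u\in\mathcal C$, then $p_u(x)\le2D(u,x)+4J$.*

*Proof.* Put $w=w^j(x)$ and $v^j=\mathcal Q_w^{-1/2}A^j\Delta$, so that $w^j(x+\Delta)=\mathcal Q_w^{1/2}(e+v^j)$. The $2J$ spectral values of the vectors $v^j$ have sum $-\langle\nabla F(x),\Delta\rangle$ and sum of squares $r^2$. This gives the first two assertions. The middle term of (2.3) equals

$$2\big\langle\mathcal Q_w^{-1/2}w^j(u),\ (e+v^j)^{-1}-e+v^j\big\rangle .$$

The second vector has spectral values $\lambda^2/(1+\lambda)$ with $|\lambda|\le r$, so (2.3) follows from self-duality. The last assertion follows from (2.2) and $\ln\zeta\le\zeta/2$. □

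Our examples use the following coordinates. Suppose that $\det w^j$ is a positive multiple of $YZ-\|X\|^2$, where $X,Y,Z$ are affine in $x$ and $Y>0$. Define the *slack* $\sigma=Z-\|X\|^2/Y$. Write $\Delta X,\Delta Y$ for the increments along $\Delta$, and $\dot\sigma=\langle\nabla\sigma,\Delta\rangle$. Since $F_j=-\ln Y-\ln\sigma$ up to a constant, direct calculation gives

$$\langle\nabla^2F_j\,\Delta,\Delta\rangle=\frac{(\Delta Y)^2}{Y^2}+\frac{\dot\sigma^2}{\sigma^2}+\frac{2}{\sigma Y}\Big\|\Delta X-X\frac{\Delta Y}{Y}\Big\|^2, \tag{2.4}$$

$$\sigma(x+\Delta)=\sigma+\dot\sigma-\frac{\|\Delta X-X\Delta Y/Y\|^2}{Y+\Delta Y}. \tag{2.5}$$

## 3 The algorithm with nonsummable errors

### 3.1 Algorithm PAVM-Log

Fix tolerances $\delta_k\ge0$ with $\delta_k\to0$.

**Step 0:** Choose $x^0\in\mathcal C$ and $g^0\in\partial f(x^0)$, and set $k=0$.

**Step 1:** Choose $\gamma_k>0$. Find $x^{k+1}\in\mathcal B$, $g^{k+1}\in\partial f(x^{k+1})$ and $\omega^{k+1}$ with

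$$g^{k+1}+\gamma_kH(x^k)(x^{k+1}-x^k)+\mathbf B^\top\omega^{k+1}=\epsilon^{k+1},\qquad\|\epsilon^{k+1}\|\le\delta_k. \tag{3.1}$$

**Step 2:** Increase $k$ by one and return to Step 1.

We abbreviate $f_k=f(x^k)$, $H_k=H(x^k)$, $\Delta^k=x^{k+1}-x^k$ and $r_k=\|\Delta^k\|_{x^k}$.

**Definition 3.1.** A *run with tolerances* $\{\delta_k\}$ is a bounded sequence $\{x^k\}$ generated in this way, with $0<\inf\gamma_k\le\sup\gamma_k<\infty$ and $\sup r_k<1$.

By Lemma 2.1, a run stays in $\mathcal C$.

**Remark 3.2.** The rule [3, (5.1)] has the form $\gamma_k\ge\varrho_k(\|g^k\|+\delta_k)+\beta_k$ with $\inf\beta_k>0$. Here $\varrho_k$ is bounded on bounded sets and serves as an upper bound for $\|H_k^{-1}\|^{1/2}$. For any such upper bound, monotonicity of $\partial f$ gives $\gamma_kr_k^2\le(\|g^k\|+\delta_k)\varrho_kr_k$, so $r_k\le1-\beta_k/\gamma_k$. Thus a bounded sequence with equality in the rule and bounded $\beta_k$ is a run. Boundedness is automatic if $\bar{\mathcal C}$ is compact. It also holds under the error criterion of [3] when the solution set is bounded [3, Proposition 3.3].

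In both counterexamples below, $\gamma_k=\gamma$ is constant and the iterates lie in a fixed bounded set. Moreover, $\sup_k(\|g^k\|+\|\epsilon^{k+1}\|)/\gamma$ can be made as small as desired. They therefore obey this rule, with the actual residual norms as tolerances.

### 3.2 Basic estimates

Let $E_k(u)$ be the sum over $j$ of the remainders (2.3) at $(x,\Delta)=(x^k,\Delta^k)$. By (2.1),

$$p_u(x^{k+1})-p_u(x^k)=\langle H_k\Delta^k,x^k-u\rangle+\langle\nabla F(x^k),\Delta^k\rangle+E_k(u). \tag{3.2}$$

The distance $D$ is the standard Lyapunov function for Bregman methods [5] and Hessian gradient flows [2]. The term $E_k(u)$ measures how far PAVM-Log departs from them.

**Lemma 3.3.** *Every run satisfies*

$$f_{k+1}+\gamma_kr_k^2\le f_k+\delta_k\|\Delta^k\|,\qquad f_{k+1}+cr_k^2\le f_k+K\delta_k^2. \tag{3.3}$$

*Uniformly for $u$ in a bounded subset of $\bar{\mathcal C}$,*

$$\langle H_k\Delta^k,x^k-u\rangle\le\gamma_k^{-1}(f(u)-f_{k+1})+K\delta_k. \tag{3.4}$$

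*If in addition $u\in\mathcal C$, then*

$$D(u,x^{k+1})+\gamma_k^{-1}(f_{k+1}-f(u))\le D(u,x^k)+K\delta_k+E_k(u), \tag{3.5}$$

$$E_k(u)\le Kr_k^2\big(1+D(u,x^k)\big). \tag{3.6}$$

*Proof.* Multiply (3.1) by $\Delta^k$ and use the subgradient inequality to get the first part of (3.3). Since the run is bounded, $\|\Delta^k\|\le Kr_k$, and Young's inequality gives the second part. Next, $\langle H_k\Delta^k,x^k-u\rangle\le\langle H_k\Delta^k,x^{k+1}-u\rangle$, so multiplying (3.1) by $x^{k+1}-u$ yields (3.4). Inequality (3.5) follows from (2.2), (3.2), (3.4) and the convexity of $F$. Lemma 2.1 gives (3.6). □

We shall sum these estimates by an elementary fact. If nonnegative numbers satisfy $a_{k+1}+b_k\le(1+\alpha_k)a_k+e_k$ for $l\le k<N$, then

$$\sum b_k\le\exp\Big(\sum\alpha_k\Big)\Big(a_l+\sum e_k\Big), \tag{3.7}$$

with all sums over $l\le k<N$. To see this, divide by $\prod_{i=l}^k(1+\alpha_i)$ and telescope.

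## 4 The threshold for arbitrary constraints

### 4.1 Sufficient conditions

**Proposition 4.1.** *For every run there is $K$ such that, for all $N\ge2$,*

$$\frac1N\sum_{k=1}^N(f_k-f_*)\le Ke^{KS_N}\Big(\frac{\ln N}{N}+\sqrt{\frac{S_N}{N}}\Big).$$

*Proof.* Take a solution $x^*$ and put $u=(1-1/N)x^*+x^0/N$. Then $f(u)\le f_*+K/N$. At $x=x^0$ the numbers $\zeta_i$ in (2.2) lie in $[1/N,K]$, so $D(u,x^0)\le K\ln N$. By (3.3), $\sum_{k<N}r_k^2\le K(1+S_N)$.

By (3.5) and (3.6), we may apply (3.7) with $a_k=1+D(u,x^k)$, $b_k=(f_{k+1}-f_*)/\gamma_k$, $\alpha_k=Kr_k^2$ and $e_k=K(\delta_k+1/N)$. The result follows because $\sum_{k<N}\delta_k\le\sqrt{NS_N}$. □

When $S_N\to\infty$, (3.3) alone does not prevent the values from oscillating. To rule this out we take an earlier iterate as the comparison point, an idea used for subgradient methods by Shamir and Zhang [12].

**Proposition 4.2.** *If $\sum\delta_k^3<\infty$, then $\{f_k\}$ converges for every run.*

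*Proof.* Put $\Lambda_s=\sum_{k\ge s}\delta_k^3$, and take $s$ so large that $\Lambda_s\le1$. Since $\{f_k\}$ is bounded, it suffices to prove

$$f_N-f_s\le K\Lambda_s^{1/3}\qquad\text{for all }N>s. \tag{4.1}$$

Fix $N$ and let $\psi(k)=\min_{k\le i\le N}f_i$. For $s\le k<N$, call an integer $m\ge1$ *admissible at $k$* if

$$k+2m-1\le N\quad\text{and}\quad\sum_{i=k}^{k+2m-2}\delta_i^2\le1.$$

The value $m=1$ is always admissible. We claim that, for admissible $m$,

$$\psi(k+m)-\psi(k)\le\frac Km\sum_{i=k}^{k+2m-2}\delta_i. \tag{4.2}$$

We may suppose that the left side is positive. Then $\psi(k)=f_l$ for some $l\in[k,k+m)$, and $f_i\ge f_l$ for $l\le i\le N$. With sums over $l\le i\le k+2m-2$, (3.3) gives $\sum r_i^2\le K\sum\delta_i^2\le K$. Apply (3.5)–(3.7) with $u=x^l$ and $a_i=D(u,x^i)$. As $a_l=0$, we obtain

$$\sum(f_{i+1}-f_l)\le K\sum(r_i^2+\delta_i)\le K\sum\delta_i .$$

The last $m$ terms on the left are each at least $\psi(k+m)-\psi(k)$. This proves (4.2).

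Start from $k_0=s$. Let $m_i$ be the largest admissible integer at $k_i$, and put $k_{i+1}=k_i+m_i$ until $N$ is reached. There are two reasons why $m_i+1$ can fail to be admissible.

The first is that $N-k_i\le2m_i$. By Hölder's inequality, (4.2) is then at most $K\Lambda_s^{1/3}(N-k_i)^{-1/3}$. Each such index at least halves the distance to $N$, so these indices contribute at most $K\Lambda_s^{1/3}$ in total.

The second is that $\sum_{l=k_i}^{k_i+2m_i}\delta_l^2>1$. By the Cauchy–Schwarz inequality, (4.2) is at most $Km_i^{-1/2}$. Let $M(l)$ be the supremum of the averages of $\delta_k^2$ over integer intervals in $[s,\infty)$ that contain $l$. Then $M(l)\ge1/(3m_i)$ for $k_i\le l<k_{i+1}$, whence

$$m_i^{-1/2}\le K\sum_{k_i\le l<k_{i+1}}M(l)^{3/2}.$$

The Hardy–Littlewood maximal operator is bounded on $\ell^{3/2}$ [7], so $\sum_lM(l)^{3/2}\le K\Lambda_s$. These indices thus contribute at most $K\Lambda_s$.

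Since $\psi(N)=f_N$ and $\psi(s)\le f_s$, (4.1) follows. □

### 4.2 Necessity for a linear objective

Consider $x=(X,Y,Z_1,Z_2)\in\mathbb R^4$, with no equality constraints. Put $Y_1=Y$ and $Y_2=1-Y$, and let

$$\varphi(x)=Z_1+Z_2-X,\qquad(Y_i+Z_i,\,2X,\,Y_i-Z_i)\in\mathcal L^3_+,\quad i=1,2. \tag{4.3}$$

The constraints say that $Y_i,Z_i\ge0$ and $Y_iZ_i\ge X^2$. Hence $\varphi\ge4X^2-X$, and $\varphi$ has a unique minimizer, with value $-1/16$.

**Proposition 4.3.** *Let $\delta_k\to0$ and $\liminf S_N/\ln N>0$. For some positive multiple $f$ of $\varphi$, problem (4.3) has a run with tolerances $\{\delta_k\}$ and constant $\gamma_k$ such that $f_k\to0>f_*$.*

*Proof.* We take $\gamma_k=\gamma$, $f=\gamma\bar h\varphi$ and $\epsilon^{k+1}=\gamma he_Y$. Here $e_Y$ is the coordinate vector of $Y$, the number $\bar h\in(0,1)$ is small, and $h\in[-\bar h,\bar h]$ is chosen at each iteration. The step is

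$$\Delta=H(x)^{-1}(he_Y-\bar h\nabla\varphi). \tag{4.4}$$

The constants $c$, $K$ and those in $O(\cdot)$ are absolute in this proof.

*(i) Coordinates.* On $\mathcal C\cap\{X>0\}$ define

$$\sigma_i=Z_i-\frac{X^2}{Y_i},\quad\kappa_i=\frac1{\sigma_iY_i},\quad\theta_i=\frac{\kappa_i}{\kappa_1+\kappa_2},\quad a=X(\kappa_1+\kappa_2),\quad W=Xa,$$

$$T=-\ln(\sigma_1\sigma_2),\qquad P=\ln(\sigma_2/\sigma_1),\qquad R=\ln(a^4\sigma_1\sigma_2).$$

Then $(Y,P,R,T)\in(0,1)\times\mathbb R^3$ are smooth coordinates, and

$$\frac{\theta_1}{\theta_2}=e^P\frac{Y_2}{Y_1},\qquad W=\frac{e^{R/2}}{e^{P/2}/Y_1+e^{-P/2}/Y_2}. \tag{4.5}$$

The linear map $(X,Y,Z_1,Z_2)\mapsto(sX,Y,s^2Z_1,s^2Z_2)$, $s>0$, changes $F$ by a constant. It fixes $(Y,P,R)$ and adds $-4\ln s$ to $T$. We shall drive $T$ to infinity while keeping

$$(Y,P,R)\in\Gamma:=[0.01,0.99]\times[-1,1]\times[-1,21].$$

This forces $X,Z_1,Z_2\to0$, and so proves the proposition.

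*(ii) One step.* First omit $\nabla\varphi$ from (4.4). Put $\eta_i=\Delta Y_i/Y_i$ and $\bar\eta=\theta_1\eta_1+\theta_2\eta_2$. The step is $H(x)$-orthogonal to every direction that fixes $Y$. By (2.4), this means $\dot\sigma_1=\dot\sigma_2=0$ and $\Delta X=X\bar\eta$.

Let $q=W\theta_1\theta_2(\eta_1-\eta_2)^2$, and mark new values by $+$. Formula (2.5) gives

$$\sigma_1^+/\sigma_1=1-\theta_2q+O(|h|^3),\qquad\sigma_2^+/\sigma_2=1-\theta_1q+O(|h|^3).$$

Since $\sum\theta_i\eta_i^2-\bar\eta^2=q/W$, we also have

$$\frac{a^+}{a}=(1+\bar\eta)\sum_i\frac{\theta_i\sigma_i}{\sigma_i^+(1+\eta_i)}=1+\Big(2\theta_1\theta_2+\frac1W\Big)q+O(|h|^3).$$

Therefore

$$(\Delta T,\Delta P,\Delta R)=q\,\Big(1,\ \theta_2-\theta_1,\ 8\theta_1\theta_2+\frac4W-1\Big)+O(|h|^3). \tag{4.6}$$

By scaling to $T=0$ and compactness, these expansions are uniform over $\Gamma$. For the same reason, $\Delta Y=h\langle H^{-1}e_Y,e_Y\rangle$ has the sign of $h$, and

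$$c|h|\le|\Delta Y|\le K|h|,\qquad ch^2\le q\le Kh^2.$$

Now restore $\nabla\varphi$. After scaling to $T=0$, the function $\varphi$ becomes $s^2(Z_1+Z_2)-sX$ with $s=e^{-T/4}$. For large $T$ and small $\bar h$, it thus changes each of $\Delta Y,\Delta T,\Delta P,\Delta R$ by at most $\xi=Ke^{-T/4}$. We call these changes *drift terms*. Moreover, $X$ stays positive and $\|\Delta\|_x\le1/2$.

Suppose that $|P|\le1$ and $Y\in[0.98,0.99]$. By (4.5), $\theta_1/\theta_2<1/16$ and $e^{R/2}/200\le W\le e^{R/2}/30$. Consequently, for small $\bar h$ and apart from drift terms:

- $\Delta P\ge0$;
- $\Delta R\ge ch^2$ if $R\le0$;
- $\Delta R\le-ch^2$ if $R\ge20$.

For $Y\in[0.01,0.02]$ the same holds, with $\Delta P\le0$.

*(iii) Choice of the errors.* Start at $(Y,P,R,T)=(0.985,-\tfrac12,0,T_0)$. At iteration $k$ take

$$|h|=h_k:=\min\{\bar h,\delta_k/\gamma\},$$

with the sign that moves $Y$ towards a *target* (either sign if $Y$ equals the target). The target is $0.985$ until $P\ge\frac12$. It is then $0.015$ until $P\le-\frac12$, and so on. A period with a fixed target is a *phase*.

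Since $\delta_k\to0$, the sum $\sum_{k<N}h_k^2$ differs from $S_N/\gamma^2$ by a bounded amount. Let $c_0>0$ be an absolute constant with $\Delta T\ge c_0h^2-\xi$ on $\Gamma$. After fixing $\bar h$, choose $\gamma$ so small that

$$\sum_N\exp\Big(-\frac{c_0}4\sum_{k<N}h_k^2\Big)<\infty. \tag{4.7}$$

This is possible because $\liminf S_N/\ln N>0$.

*(iv) Invariance.* We show by induction that, for large $T_0$, all iterates have $(Y,P,R)\in\Gamma$ and $\sum_{i\le k}\xi_i\le\bar h$. Assume this up to iteration $k-1$. For $i\le k$ we then have

$$T_i\ge T_0+c_0\sum_{l<i}h_l^2-\bar h. \tag{4.8}$$

By (4.7), a choice of $T_0$ independent of $k$ gives $\sum_{i\le k}\xi_i\le\bar h$. It remains to bound $Y$, $P$ and $R$ up to iteration $k$.

Apart from drift terms, $Y$ moves by at most $K\bar h$ towards a point of $[0.015,0.985]$. It therefore stays within $O(\bar h)$ of this interval.

Divide each phase into an *approach*, which lasts until $Y$ is within $1/400$ of the target, and the subsequent *working steps*. During an approach $\sum h_i\le K$. Hence $\sum h_i^2\le K\bar h$, and $P$ and $R$ change by $O(\bar h)$. During the working steps $Y$ stays within $1/400+\bar h\le1/200$ of the target, so the sign information in (ii) applies.

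In the working steps, $P$ moves towards the value that ends the phase, apart from drift terms. It overshoots that value by $O(\bar h)$. Thus $|P|\le\frac12+O(\bar h)$. In a completed phase $P$ changes by at least $1$, so its working steps satisfy $\sum h_i^2\ge c$.

Finally, let $V_i=\operatorname{dist}(R_i,[0,20])$. A working step satisfies

$$V_{i+1}\le\max\{V_i-ch_i^2,\,K\bar h^2\}+\xi_i .$$

If $V\le K\bar h^2+\bar h$ at the start of a phase, then $V=O(\bar h)$ throughout it. If the phase is completed, then $\sum h_i^2\ge c$ restores the bound $V\le K\bar h^2+\bar h$ at its end, provided $\bar h$ is small. So $V=O(\bar h)$ at all times.

None of these constants depends on the number of phases, and a small absolute $\bar h$ closes the induction. By (4.8), $T_k\to\infty$. □

### 4.3 The exact condition

**Theorem 4.4.** *Let $\delta_k\ge0$ and $\delta_k\to0$. The following are equivalent:*

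*(i) For every problem (SOCP), every run with tolerances $\{\delta_k\}$ has an optimal limit point.*

*(ii) $\displaystyle\liminf_{N\to\infty}\frac1{\ln N}\sum_{k<N}\delta_k^2=0$.*

*If $\sum\delta_k^3<\infty$, they are also equivalent to:*

*(iii) For every problem (SOCP), every run with tolerances $\{\delta_k\}$ satisfies $f(x^k)\to f_*$, so that all its limit points are optimal.*

*Proof.* Under (ii), the bound of Proposition 4.1 is at most $N^{-1/2+o(1)}$ along a subsequence. Hence $\liminf f_k=f_*$, and boundedness gives (i). Proposition 4.3 shows that (i) implies (ii). Proposition 4.2 gives the equivalence with (iii). □

**Remark 4.5.** Statement (iii) holds if $\delta_k=o(k^{-1/2})$, and also if $\sum\delta_k^2<\infty$. The special case of summable errors gives, for parameters as in Remark 3.2, the optimality of limit points conjectured in [3, Section 5.2].

## 5 Flat, round and ruled constraints

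We now fix the constraints and put

$$\rho_j=\dim\operatorname{span}w^j(\mathcal B)\in\{1,\dots,d+1\}.$$

This span meets the open cone, so $\det$ has signature $(1,\rho_j-1)$ on it. We call constraint $j$

- *flat* if $\rho_j\le2$;
- *round* if $\rho_j=d+1\ge3$;
- *ruled* if $3\le\rho_j\le d$.

Within $\mathcal B$, a flat constraint defines a polyhedron and a round one defines a strictly convex set. A ruled one defines a set of neither kind.

### 5.1 Convergence without ruled constraints

In this subsection no constraint is ruled. We fix a run and let $\Omega$ be the closure of its set of iterates.

For a flat constraint, $\det w^j$ is, on $\mathcal B$, a product of two affine functions, and the constraint says that both are nonnegative. List all these factors as $\ell_i$, $i\in I$. The flat constraints contribute $-\sum\ln\ell_i$ to $F$ and $\sum\ell_i(u)/\ell_i(x)$ to $p_u(x)$. Define the Lipschitz function

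$$\mu(x)=\min\big(\{1\}\cup\{\lambda_{\min}(w^j(x)):j\text{ round}\}\big),\qquad\mu_k=\mu(x^k).$$

We use the theorem of Dikin, Stewart and Todd [16, 13, 14] in the following form. For every matrix $L$ there is $\chi$ such that $\|\Theta Lv\|\le\chi\|L^\top\Theta Lv\|$ for all $v$ and all positive diagonal $\Theta$. Combining bounded dual estimates with averaging is a familiar idea in affine scaling for linear programming [15].

**Lemma 5.1.** *For each fixed $u\in\bar{\mathcal C}$,*

$$f_{k+1}+cr_k^2\le f_k+K\delta_k^2\mu_k, \tag{5.1}$$

$$E_k(u)\le K(r_k+r_k^2/\mu_k), \tag{5.2}$$

$$|p_u(x^{k+1})-p_u(x^k)|\le K. \tag{5.3}$$

*Proof.* Let $j$ be round. Then $A^j$ is injective on $\ker\mathbf B$, and $w^j(x)\notin A^j\ker\mathbf B$ for $x\in\mathcal B$. By compactness, both the norm of $w=w^j(x)$ and its angle with $A^j\ker\mathbf B$ are bounded below on $\Omega$. When $\lambda_{\min}(w)$ is small, the leading eigenvector of $\mathcal Q_w$ is nearly parallel to $w$, and all other eigenvalues are at most $K\lambda_{\min}(w)$. In that case

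$$\langle\nabla^2F_j(x)\Delta,\Delta\rangle\ge c\|\Delta\|^2/\lambda_{\min}(w)\qquad(\Delta\in\ker\mathbf B).$$

When $\mu_k$ is not small we use $\|\Delta^k\|\le Kr_k$. In all cases $\|\Delta^k\|\le K\sqrt{\mu_k}\,r_k$, and the first part of (3.3) gives (5.1).

The subgradients of $f$ are bounded on $\Omega$. By (3.1), the projection of $H_k\Delta^k$ onto $\ker\mathbf B$ is bounded. Hence $r_k^2\le K\|\Delta^k\|$, and so $r_k^2\le K\mu_k$.

For round $j$ we have $\|\nabla^2F_j(x^k)\|\le K/\mu_k^2$, so $\|\nabla^2F_j(x^k)\Delta^k\|\le Kr_k/\mu_k$. The projection of the flat part of $H_k\Delta^k$ therefore has norm at most $K(1+r_k/\mu_k)$. Put $v_i=\ell_i(x^{k+1})/\ell_i(x^k)-1$, so that $|v_i|\le r_k$. Apply the Dikin–Stewart–Todd theorem to the linear part of $(\ell_i)_{i\in I}$ on $\ker\mathbf B$, with $\Theta=\operatorname{diag}(\ell_i(x^k)^{-2})$. It gives

$$|v_i|/\ell_i(x^k)\le K(1+r_k/\mu_k).$$

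The flat part of $E_k(u)$ thus satisfies

$$\sum_i\frac{\ell_i(u)\,v_i^2}{\ell_i(x^k)(1+v_i)}\le Kr_k(1+r_k/\mu_k).$$

The round part is at most $Kr_k^2/\mu_k$ by (2.3). This proves (5.2). All three terms on the right of (3.2) are now bounded, which is (5.3). □

The next lemma replaces $1/\mu$ by a comparable function with bounded increments. For $G\subset I$ let

$$\mathcal C_G=\{u\in\bar{\mathcal C}:\mu(u)>0,\ \ell_i(u)=0\text{ for }i\in G\},\qquad f_G=\inf_{\mathcal C_G}f\in[f_*,+\infty].$$

**Lemma 5.2.** *Let $f_*<\alpha<\alpha'$, and suppose that no $f_G$ lies in $[\alpha,\alpha']$. For each $G$ with $f_G<\alpha$, choose $u_G\in\mathcal C_G$ with $f(u_G)<\alpha$. Put $m(x)=1+\min_Gp_{u_G}(x)$. Then*

$$c/\mu(x)\le m(x)\le K/\mu(x)\qquad\text{for all }x\in\Omega\cap\mathcal C\text{ with }f(x)\le\alpha'.$$

*Proof.* The lower bound follows from $p_u^j(x)\ge\lambda_{\min}(w^j(u))/\lambda_{\min}(w^j(x))$.

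For the upper bound, fix a small $\varepsilon>0$ and put $G=\{i:\ell_i(x)\le\varepsilon\mu(x)\}$. Let $\Pi_G$ be the polyhedron in $\mathcal B$ given by $\ell_i\ge0$ for all $i$, with equality for $i\in G$. If $\Pi_G$ is empty, then $\max_{i\in G}\ell_i$ has a positive minimum on $\Omega$. There are finitely many sets $G$, so a small $\varepsilon$ excludes this case.

Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear system. It gives $x'\in\Pi_G$ with $\|x'-x\|\le K\varepsilon\mu(x)$. For small $\varepsilon$ we get $\mu(x')>0$. Hence $x'\in\mathcal C_G$ and $f_G\le\alpha'+K\varepsilon$. As there are finitely many values $f_G$, a small $\varepsilon$ forces $f_G<\alpha$.

In $p_{u_G}(x)$ the terms with $i\in G$ vanish. Every other term is at most $K/(\varepsilon\mu(x))$. □

**Theorem 5.3.** *Assume that no constraint is ruled and that $\delta_k^2\ln k\to0$. Then every run satisfies $f(x^k)\to f_*$. If all constraints are flat, it is enough that $\delta_k\to0$.*

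*Proof.* Apply Lemma 5.2 with $\alpha$ larger than $\max_\Omega f$ and than all finite $f_G$. Together with (5.3), it yields numbers $\hat m_k$ such that

$$c/\mu_k\le\hat m_k\le K/\mu_k,\qquad|\hat m_{k+1}-\hat m_k|\le K. \tag{5.4}$$

In particular $1/\mu_k\le K(k+1)$.

*(i) The values converge.* Otherwise, choose $\liminf f_k<\alpha<\alpha'<\limsup f_k$ with no $f_G$ in $[\alpha,\alpha']$. Let $m_k=m(x^k)$ be given by Lemma 5.2 for this interval. By (5.1), the upward increments of $f_k$ tend to zero. So there are arbitrarily late intervals $[s,N]$ on which $\alpha\le f_k\le\alpha'$, and for which

$$f_N-f_s\ge(\alpha'-\alpha)/2. \tag{5.5}$$

Let $s\le k<N$, and let $u_G$ attain the minimum in $m(x^k)$. By (3.4), for large $s$ the first term on the right of (3.2) is at most $-2\eta$, with a fixed $\eta>0$. By Lemma 2.1, the second is at most $\sqrt{2J}\,r_k\le\eta+Kr_k^2$, and the third is at most $Kr_k^2m_k$. Thus, for a fixed $K_1$,

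$$m_{k+1}\le(1+K_1r_k^2)m_k-\eta .$$

Put $V_k=e^{K_1f_k/c}\,m_k$, with $c$ as in (5.1). Since $V_k\mu_k\le K$, for large $s$ and some fixed $\eta'>0$ we get

$$V_{k+1}\le V_k\exp(K\delta_k^2\mu_k)-2\eta'\le V_k-\eta' .$$

Hence $\eta'(N-k)\le V_k\le K/\mu_k$. This gives $\mu_k\le K/(N-k)$ and $N-s\le K/\mu_s$. Summing (5.1),

$$f_N-f_s\le K\sum_{k=s}^{N-1}\frac{\delta_k^2}{N-k}\le K\Big(1+\ln\frac1{\mu_s}\Big)\sup_{k\ge s}\delta_k^2 .$$

We have $1/\mu_s\le K(s+1)$ in general, and $\mu_s=1$ if all constraints are flat. Under either hypothesis the right side tends to zero, which contradicts (5.5).

*(ii) The limit $f_\infty$ equals $f_*$.* Summation by parts and (5.4) give

$$\sum_{k<N}(f_k-f_{k+1})\hat m_k=(f_0-f_\infty)\hat m_0-(f_N-f_\infty)\hat m_N+\sum_{k<N}(f_{k+1}-f_\infty)(\hat m_{k+1}-\hat m_k)=o(N).$$

Multiplying (5.1) by $\hat m_k$ and summing, we obtain $\sum_{k<N}r_k^2/\mu_k=o(N)$. By (5.2) and the Cauchy–Schwarz inequality, $\sum_{k<N}E_k(u)=o(N)$ for every $u\in\mathcal C$. Summing (3.5) now yields

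$$\sum_{k<N}\gamma_k^{-1}(f_{k+1}-f(u))\le o(N).$$

So $f_\infty\le f(u)$ for all $u\in\mathcal C$, that is, $f_\infty=f_*$. □

### 5.2 Failure on a ruled constraint

A constraint is *redundant* if deleting it does not change the feasible set.

**Theorem 5.4.** *Assume that some ruled constraint is not redundant, and let $\bar\delta>0$. Then there are a coercive convex piecewise quadratic function $f$ and a run, with constant $\gamma_k$ and $\|\epsilon^{k+1}\|\le\bar\delta/\sqrt{k+1}$, that converges to a nonoptimal point. Along this run $f(x^k)$ is strictly decreasing.*

*Proof.* Let $j$ be that constraint. Take $x'\in\mathcal B$ violating it and no other constraint. Since $\rho_j\ge3$, there is $x''\in\mathcal C$ with $w^j(x'')$ not parallel to $w^j(x')$. The segment between $x'$ and $x''$ contains a point $\bar x$ at which $w^j$ is a nonzero boundary vector and all other constraints are strict.

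Choose a basis of $\operatorname{span}w^j(\mathcal B)$ that contains $w^j(\bar x)$ and in which

$$\det w^j=YZ-X_1^2-\dots-X_{\rho_j-2}^2,\qquad Y(\bar x)=1,\quad Z(\bar x)=X_i(\bar x)=0 .$$

The functions $Z,X_1,\dots,X_{\rho_j-2}$ are $\rho_j-1<d$ independent linear forms in $x-\bar x$. Complete them to a coordinate system on $\mathcal B$ centered at $\bar x$. Let $y$ be one of the added coordinates, and write $X=X_1$. Extend these functions affinely to $\mathbb R^n$.

Fix $\tau\in(0,1)$, put $y_\pm=\max\{\pm y,0\}$, and define

$$\varphi=\max\{y_+^2-4\tau X,\ y_-^2+4\tau X\}-3\tau^2Z,\qquad f=\gamma\max\{\varphi,\ \|x-\bar x\|^2-1\}.$$

Near $\bar x$ we have $f=\gamma\varphi$. A point whose only nonzero coordinate is a small $Z>0$ is feasible and has $f<0=f(\bar x)$. So $\bar x$ is not optimal.

Let $t=k+k_0$ with $k_0$ large. Define $x^k$ by

$$Z=\frac1{\tau^2t},\qquad X=\frac{(-1)^k}{\tau t},\qquad y=\frac{3(-1)^k}{\sqrt t},$$

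all other coordinates being zero. In what follows, $O(\cdot)$ may depend on $\tau$ but not on $k$ or $k_0$. We have

$$Y=1+O(t^{-1/2}),\qquad\|\Delta^k\|=O(t^{-1/2}),\qquad\sigma=Z(1+O(1/t)).$$

Hence $x^k\in\mathcal C$ and $x^k\to\bar x$. Moreover,

$$X^2=\tau^2Z^2,\qquad\Delta X=-2X(1+O(1/t)),\qquad\Delta Z=-\tau^2Z^2(1+O(1/t)).$$

Since $\dot\sigma=\Delta Z-2X\Delta X/Y+X^2\Delta Y/Y^2$, it follows that

$$\frac{\dot\sigma}{\sigma^2}=3\tau^2+O(t^{-1/2}),\qquad\frac2{\sigma Y}\Big(\Delta X-X\frac{\Delta Y}Y\Big)=4\tau(-1)^{k+1}+O(t^{-1/2}).$$

Also $\nabla\sigma=\nabla Z+O(1/t)$, and the Hessians of the other constraints are bounded near $\bar x$. Polarizing (2.4), we obtain, as linear forms on $\ker\mathbf B$,

$$H_k\Delta^k=3\tau^2\nabla Z+4\tau(-1)^{k+1}\nabla X+O(t^{-1/2}). \tag{5.6}$$

In particular $r_k\le1/2$ for all $k$ when $k_0$ is large.

At $x^k$ the two entries of the maximum in $\varphi$ are $5/t$ and $4/t$. The first entry is the larger exactly when $k$ is even. Thus $\varphi(x^k)=2/t$, which is strictly decreasing, and

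$$\nabla\varphi(x^{k+1})=-3\tau^2\nabla Z-4\tau(-1)^{k+1}\nabla X+O(t^{-1/2}). \tag{5.7}$$

Take $\gamma_k=\gamma$ and $g^k=\gamma\nabla\varphi(x^k)$. Let $\epsilon^{k+1}$ be the projection of $g^{k+1}+\gamma H_k\Delta^k$ onto $\ker\mathbf B$. The equation in (3.1) then holds for a suitable $\omega^{k+1}$. By (5.6) and (5.7), $\|\epsilon^{k+1}\|\le\gamma K/\sqrt{k+k_0}$. It remains to take $\gamma=\bar\delta/K$. □

Taking $\tau$ small and then $k_0$ large makes $\|g^k\|/\gamma$ and $\|\epsilon^{k+1}\|/\gamma$ uniformly small, as stated in Remark 3.2. In Proposition 4.3 both ratios are $O(\bar h)$.

**Corollary 5.5.** *Fix a system of constraints, none of them redundant, and let $\delta_k=\bar\delta(k+1)^{-a}$ with $\bar\delta,a>0$. Then $f(x^k)\to f_*$ for every finite convex objective with a minimizer and every run with these tolerances if and only if $a>1/2$ or no constraint is ruled.*

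*Proof.* Combine Theorems 4.4, 5.3 and 5.4. □

## 6 Concluding remarks

The type of a constraint is found by a rank computation, and ruled constraints are common. The constraint $x\in\mathcal L^3_+$ in $\mathbb R^3$ is ruled, so the failure in Theorem 5.4 needs no degeneracy. In the truss model [3, (6.8)] with at least two bars, every cone constraint whose force variable does not vanish identically on $\mathcal B$ is ruled. Our counterexamples use objectives other than compliance, and say nothing about the experiments reported in [3].

The positive results hold for arbitrary errors within the tolerances, whereas the errors in the counterexamples are chosen deliberately. We have not determined the threshold for independent random errors. We also leave open whether $\sum\delta_k^3<\infty$ can be dropped from Theorem 4.4(iii), whether the logarithm is needed in Theorem 5.3, and what happens when ruled constraints are present but all redundant.
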